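# A Square-Root Law for the Generalized Degrees of Freedom of Stable Sparse Estimation with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the generalized degrees of freedom (GDF) of a regularized least squares estimate can be when the estimate is sparse and stable under small perturbations of the data. The predictors and the noise are i.i.d. Gaussian, and the number of predictors is proportional to the number of samples $M\to\infty$. The regularization may be non-convex and non-separable, but it is independent of the data and confines the estimate to a ball of radius $O(\sqrt M)$. If a stable estimate has $\delta M$ non-zero components with $\delta<1$, its GDF per sample is at most $\sqrt\delta$, and this bound is sharp. When the true coefficients vanish or are i.i.d. centred Gaussian variables, we also obtain the infimum of the prediction error over all stable regularizations with a given sparsity. It is described by an explicit family of rules between soft and hard thresholding, and is approached by convex penalties restricted to the sparse vectors on a sphere.

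*Keywords*: Statistical inference, Learning theory, Sparse estimation, de Almeida–Thouless condition

## 1. Introduction

Model selection balances the fit of a statistical model against its complexity. For regression with Gaussian noise, the appropriate measure of complexity is the generalized degrees of freedom (GDF), which converts the training error into the prediction error [1, 2]. In sparse estimation, the number of non-zero coefficients offers a second measure. The two agree on average for $\ell_1$ regularization [3], but not in general.

Sakata [4] compared these measures for random Gaussian predictors using the replica method. Let $\delta$ denote the number of non-zero components per sample. In that analysis, the GDF per sample lies below $\delta$ for the elastic net, and above $\delta$ for $\ell_0$ and the smoothly clipped absolute deviation (SCAD) [5]. The de Almeida–Thouless (AT) instability [6] appears on part of the SCAD curve and on the whole $\ell_0$ curve. The prediction errors were also compared at equal $\delta$, and their ranking was found to change with $\delta$.

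These comparisons concern four regularizations, and suggest a question about all the others. *How far above $\delta$ can the GDF rise while the estimate remains stable, and which stable regularization predicts best at a given $\delta$?* Here, stability has the meaning proposed by Breiman [7]: a small change in the data causes a small change in the estimate.

We answer this question for i.i.d. Gaussian predictors in the large-system-size limit, with $\delta<1$ and estimates of bounded mean square. The supremum of the GDF is $\sqrt\delta$. Without normalization, it is the geometric mean of the number of samples and the number of non-zero components. For vanishing or centred Gaussian coefficients, the optimization of the prediction error also has an explicit solution. Neither the replica method nor an assumption of replica symmetry is used in the proofs.

Section 2 reviews related studies, and Section 3 specifies the model. The square-root law is proved in Section 4. Section 5 bounds the prediction error, and Section 6 constructs regularizations that approach both bounds. Section 7 compares the results with those for standard regularizations, and Section 8 gives a summary.

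## 2. Overview of GDF and stability

### 2.1. GDF and the number of non-zero components

For fixed predictors, the cost of a subset search can raise the GDF above the number of selected variables [8], and the GDF of constrained best subset selection can even be unbounded [9]. Sparsity alone therefore gives no general bound.

The replica symmetric (RS) formulae of [4] suggest what stability adds. For a separable regularization, the estimate is represented by a scalar map $f$ of a standard Gaussian variable $Z$. When $f$ is continuous and suitably rescaled, the sparsity, the GDF and the AT stability condition read
$$
\delta=\alpha^{-1}P(f(Z)\neq0),\qquad {\rm df}=\alpha^{-1}Ef'(Z),\qquad \alpha^{-1}Ef'(Z)^2\le1, \tag{1}
$$
where $\alpha$ is the number of samples per predictor. The Cauchy–Schwarz inequality then gives ${\rm df}^2\le\delta$. This observation is our starting point, but it is not a proof. It presupposes the RS description, and a general regularization has no scalar map.

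### 2.2. Design of the regularization and our contributions

Optimal regularization is well studied in the convex case. Celentano and Montanari [10] bounded the estimation error over a broad class of convex penalties. Hu and Lu [11] reduced the design of sorted $\ell_1$ penalties to an optimization over monotone 1-Lipschitz scalar maps. These are the closest precedents for our variational problem. Liu and Barber [12] optimized rules between soft and hard thresholding for a different purpose, the worst-case convergence of iterative thresholding.

For non-convex penalties, Sakata and Xu [13] related the AT condition for SCAD to the stability of message passing. Vilucchio et al. [14] proved the RS formula for a class of separable non-convex models under this condition. Their result gives sufficient conditions for analysing a given penalty. A bound over all penalties requires a necessary condition.

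We derive such a condition from the stability of the estimate alone (Proposition 1), and solve the resulting optimization problem. As an intermediate step, the generalized cross-validation identity, established for convex penalties by Bellec [15], is extended to all stable regularizations. Our calculation uses the second-order Stein formula [16], together with the Gaussian resampling familiar from the study of disorder chaos [17].

The construction in Section 6 follows the strategy of [14], in which Gordon's lower bound is matched by an iteration. It also uses the Gaussian conditioning of [18, 19], and the idea of applying a comparison inequality after conditioning on the iterates [20].

## 3. Problem setting and formulation

We write $|x|$ for the Euclidean norm and $|x|_0$ for the number of non-zero components, and set $\|x\|=|x|/\sqrt M$ and $\langle x,x'\rangle=x\cdot x'/M$. The data are
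$$
y=m\mathbf 1+Ax_0+\sigma w\in\mathbb R^M,\qquad A=G/\sqrt M\in\mathbb R^{M\times N},\qquad x_0=x_*+s\xi ,
$$
where $\omega=(G,w,\xi)$ has independent standard Gaussian entries. The constants $m$, $\sigma>0$ and $s\ge0$ are fixed, $x_*$ is deterministic with $\|x_*\|=O(1)$, and $M/N\to\alpha\in(0,\infty)$. The setting of [4] is $x_0=0$. We put $y_0=m\mathbf1+\sigma w$ and $S=m^2+\sigma^2$.

A *regularization* is a sequence of deterministic lower semicontinuous functions $r:\mathbb R^N\to[0,\infty]$ that are finite somewhere, and infinite when $\|x\|$ exceeds a fixed constant. The estimate $\hat x$ is a measurable function of $(y,A)$ that minimizes
$$
\mathcal L(x)=\tfrac12|y-Ax|^2+r(x).
$$
The quantities of interest are
$$
\delta=\lim\frac{E|\hat x|_0}{M},\qquad {\rm df}=\lim\frac{E[w\cdot A\hat x]}{M\sigma},
$$
$$
{\rm err}_{\rm train}=\lim E\|y-A\hat x\|^2,\qquad {\rm err}_{\rm out}=S+\lim E\|\hat x-x_0\|^2 .
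$$
These sequences are bounded, and the limits are taken along any subsequence on which they exist. The quantity ${\rm err}_{\rm out}$ is the prediction error at new predictors. The prediction error considered in [4], with the same predictors and new noise, is [2]
$$
{\rm err}_{\rm pre}={\rm err}_{\rm train}+2\sigma^2{\rm df}. \tag{2}
$$

Let $\omega^\rho=\rho\omega+\sqrt{1-\rho^2}\,\tilde\omega$, where $\tilde\omega$ is an independent copy of $\omega$.

**Definition.** The regularization, with its chosen minimizer, is *stable* if for every $\varepsilon>0$ and all $\rho<1$ sufficiently close to $1$,
$$
\lim_{M\to\infty}P\big(\|\hat x(\omega)-\hat x(\omega^\rho)\|>\varepsilon\big)=0 .
$$

Uniformly strongly convex regularizations are stable. In general, the definition requires neither continuity nor a Lipschitz bound.

## 4. Analysis

**Theorem 1.** *In the model of Section 3, every stable regularization with $\delta<1$ satisfies*
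$$
{\rm err}_{\rm train}=(1-{\rm df})^2\,{\rm err}_{\rm out},\qquad 0\le{\rm df}\le\sqrt\delta .
$$

Throughout this section, we assume these hypotheses and write $d={\rm df}$, $T={\rm err}_{\rm train}$ and $\tau^2={\rm err}_{\rm out}$. Set
$$
a=\frac{y-A\hat x}{\sqrt M},\qquad b=\frac{\hat x-x_0}{\sqrt M},\qquad u=\frac{w}{\sqrt M}.
$$
Then $a=y_0/\sqrt M-Ab$, and
$$
E[u\cdot Ab]\to\sigma d,\qquad E[u\cdot a]\to\sigma(1-d). \tag{3}
$$

Outside an event of exponentially small probability, $\|A\|_{\rm op}$, $|a|$, $|b|$ and $|u|$ are bounded by a constant. We replace $a,b,u$ by their projections onto a large fixed ball, and omit the resulting errors, which are exponentially small in every $L^p$ with $p<\infty$. The vector $a$ inherits stability from $b$, because $\|A-A^\rho\|_{\rm op}\le C\sqrt{1-\rho}$ with probability tending to one.

The parameters $t\downarrow0$ and $\rho\uparrow1$ below run through countable sets. By diagonal extraction, we may assume that all bounded expectations and tight laws under consideration converge.

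### 4.1. Self-averaging

**Lemma 1.** *Let $\omega^1,\omega^2$ be standard Gaussian data formed from finitely many independent copies of $\omega$ by linear combinations. The coefficients are fixed, but may differ between $G$, $w$ and $\xi$. Then the variances of*
$$
a(\omega^1)\cdot a(\omega^2),\qquad u(\omega^1)\cdot a(\omega^2),\qquad u(\omega^1)\cdot A(\omega^1)b(\omega^2)
$$
*tend to zero.*

*Proof.* Write any of these as $\Phi(\Omega)$, where $\Omega$ collects the independent copies. By stability, for every $\varepsilon>0$ there is $\rho<1$ with $P(|\Phi(\Omega)-\Phi(\Omega^\rho)|>\varepsilon)\to0$.

Borell's reverse hypercontractive inequality [21, 22] implies that, for sets $E_1,E_2$ of Gaussian measure at least $p$,
$$
P(\Omega\in E_1,\ \Omega^\rho\in E_2)\ge p^{2/(1-\rho)} .
$$
Apply this to $\{\Phi\le{\rm med}\,\Phi\}$ and $\{\Phi\ge{\rm med}\,\Phi+2\varepsilon\}$. The probability of the second set must tend to zero. The lower tail is treated in the same way, and the moments of $\Phi$ are bounded. ∎

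**Lemma 2.** *We have $T>0$ and $d\ge0$.*

*Proof.* Fix $\delta'\in(\delta,1)$ and condition on $(A,x_0)$. The squared distance from $y/\sigma$ to the span of at most $\delta'M$ given columns is a non-central $\chi^2$ variable with $n\ge(1-\delta')M$ degrees of freedom. It is below $\varepsilon n$ with probability at most $(e\varepsilon)^{n/2}$. For small $\varepsilon$, a union bound over the $2^N$ supports shows that all these squared distances exceed $\varepsilon(1-\delta')M$ with probability tending to one. Markov's inequality gives $\liminf P(|\hat x|_0\le\delta'M)>0$, so $T>0$.

Adding the optimality inequalities for two responses $y,y'$ gives $(y-y')\cdot A(\hat x-\hat x')\ge0$. Taking expectations with independent noises gives $d\ge0$. ∎

### 4.2. Response to the predictors

The estimate may be discontinuous, so we differentiate a smoothed version. Define
$$
\mathcal Pf(\omega)=E\big[f(\sqrt{1-t}\,\omega+\sqrt t\,\tilde\omega)\,\big|\,\omega\big],\qquad \bar a=\mathcal Pa,\qquad \bar b=\mathcal Pb .
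$$
We write $f\approx f'$ when $\lim_{t\to0}\limsup_{M\to\infty}E|f-f'|^2=0$. Stability gives $\bar a\approx a$ and $\bar b\approx b$.

Let $D$ denote differentiation in $G$, with components $\partial_{\mu j}$, and let $\partial_j$ be the gradient in the $j$-th column. For a bounded vector-valued $f$, the Frobenius norms satisfy
$$
\|D\mathcal Pf\|_F+\|D^2\mathcal Pf\|_F\le C_t\sup|f| , \tag{4}
$$
independently of the dimensions. This is Bessel's inequality, since the derivatives are multiples of Hermite coefficients in $\tilde\omega$.

Conditional expectation reduces variance. Hence, Lemma 1 shows that $|\bar a|^2$, $u\cdot\bar a$ and $u\cdot A\bar b$ converge to constants. We take $t$ small enough for the limit of $|\bar a|^2$ to be positive.

The next lemma states that a coefficient responds to its own predictor only in the direction of the residual.

**Lemma 3.** *Fix $t$. If $p$ is a bounded random vector in $\mathbb R^M$ with $p\cdot\bar a\to0$ in $L^2$, then*
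$$
\sum_{j=1}^N E|p\cdot\partial_j\bar b_j|=o(\sqrt M).
$$

*Proof.* The minimum $F(\omega)=\min_x\mathcal L(x)$ is locally Lipschitz and has polynomial growth. Wherever it is differentiable, $DF=-\sqrt M\,ab^{\rm T}$. Therefore, $\mathcal P(ab^{\rm T})$ is a gradient in $G$.

Put $\Delta=\bar a\bar b^{\rm T}-\mathcal P(ab^{\rm T})$. Using superscripts for two conditionally independent samples in the definition of $\mathcal P$, we have
$$
E\|\Delta\|_F^2=E\big[\{(a^1-\bar a)\cdot(a^2-\bar a)\}\{(b^1-\bar b)\cdot(b^2-\bar b)\}\big].
$$
The products $a^1\cdot\bar a$, $\bar a\cdot a^2$ and $|\bar a|^2$ are conditional expectations of $a^1\cdot a^2$. By Lemma 1, the first factor tends to zero, so $E\|\Delta\|_F^2\to0$. The Hermite expansion and (4) then give
$$
\big(E\|D\Delta\|_F^2\big)^2\le E\|\Delta\|_F^2\;E\big[\|D\Delta\|_F^2+\|D^2\Delta\|_F^2\big]\to0 .
$$

Because the derivative of a gradient is symmetric,
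$$
\begin{aligned}
\sum_{\mu,\mu'}p_\mu\bar a_{\mu'}(\partial_{\mu j}\Delta_{\mu'j}-\partial_{\mu'j}\Delta_{\mu j})
={}&|\bar a|^2\,p\cdot\partial_j\bar b_j-(p\cdot\bar a)\,\bar a\cdot\partial_j\bar b_j\\
&+\bar b_j\sum_{\mu,\mu'}p_\mu\bar a_{\mu'}(\partial_{\mu j}\bar a_{\mu'}-\partial_{\mu'j}\bar a_\mu).
\end{aligned}
$$
Sum the absolute values over $j$. The left-hand side contributes at most $C\sqrt N\|D\Delta\|_F$. The second and third terms on the right contribute at most $C_t\sqrt N|p\cdot\bar a|$ and $C_t$, respectively. The claim follows because $|\bar a|^2$ has a positive deterministic limit and $\sum_j|p\cdot\partial_j\bar b_j|\le C_t\sqrt N$. ∎

### 4.3. Training error

For a standard Gaussian vector $z$ and a smooth vector field $p$, let $\nabla^*p=z\cdot p-{\rm div}\,p$. Gaussian integration by parts gives [16]
$$
E[\psi\,\nabla^*p]=E[p\cdot\nabla\psi],\qquad
\big|E(\nabla^*p)^2-E|p|^2\big|\le E\|\nabla p\|_F^2 . \tag{5}
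$$

Decompose $A\bar b=g+k$, where $k=M^{-1/2}\sum_j\partial_j\bar b_j$ is bounded by (4). Applying (5) to each row of $G$ shows that
$$
E[g\,|\,w,\xi]=0,\qquad E|g|^2=E|\bar b|^2+O(1/M). \tag{6}
$$
Applying it to the whole of $G$, with the field $u\bar b^{\rm T}$, shows that $u\cdot g\to0$ in $L^2$.

Let $p$ be the component of $k$ orthogonal to $\bar a$. Lemma 3 gives $E|p|^2=E[p\cdot k]\to0$, and hence
$$
(u\cdot\bar a)\,k-(u\cdot k)\,\bar a\to0\quad\text{in }L^2 .
$$
Both scalar coefficients converge to constants. By (3), these constants tend to $\sigma(1-d)$ and $\sigma d$ as $t\to0$. By (6), $\limsup_ME|k|^2$ is bounded uniformly in $t$. Since $k\approx y_0/\sqrt M-a-g$, we obtain
$$
(1-d)k\approx da,\qquad a\approx(1-d)\big(y_0/\sqrt M-g\big). \tag{7}
$$
Taking squared norms yields
$$
T=(1-d)^2\tau^2 . \tag{8}
$$
In particular, $d\ne1$.

We now introduce a second system, denoted by primes, with the same $(G,\xi)$ and with $w'=\rho w+\sqrt{1-\rho^2}\,\tilde w$. Define $c$ by $E[a\cdot a']\to cT$. Subtracting the two versions of (7), and applying (5) to $\bar b-\bar b'$, gives
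$$
2\tau^2(1-c)=2\sigma^2(1-\rho)+\lim E|b-b'|^2 . \tag{9}
$$
Thus $c<1$. The Hermite expansion shows that $E|b-b'|^2\le E|b(\omega)-b(\omega^\rho)|^2$. Stability therefore implies that $c\to1$ as $\rho\to1$.

### 4.4. Single-body description and the AT condition

Let $p$ be a fixed linear combination of $\bar a$, $\bar a'$ and $u$. By Lemma 1, $|p|^2$ converges to a constant $\varsigma^2$. Define
$$
h_j(p)=\sum_\mu(G_{\mu j}p_\mu-\partial_{\mu j}p_\mu),\qquad \bar x_j=x_{0,j}+\sqrt M\,\bar b_j ,
$$
and choose the index $j$ uniformly at random.

**Lemma 4.** *The variable $h_j(p)$ converges to $\mathcal N(0,\varsigma^2)$ in law and in second moment, and is asymptotically independent of $x_{0,j}$. If $p\cdot\bar a\to0$, it is also asymptotically independent of $\bar x_j$.*

*Proof.* The second moment follows from (5). Since $\partial_{\mu j}h_j(p)=p_\mu+h_j(\partial_{\mu j}p)$, equations (4) and (5) give
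$$
\sum_jE\big(p\cdot\partial_jh_j-|p|^2\big)^2\le C_t .
$$
For a smooth $\psi$ with $\psi$ and $\psi'$ bounded, integration by parts yields
$$
E\big[h_je^{i\beta h_j}\psi(\bar x_j)\big]
=i\beta\varsigma^2E\big[e^{i\beta h_j}\psi(\bar x_j)\big]
+\sqrt M\,E\big[e^{i\beta h_j}\psi'(\bar x_j)\,p\cdot\partial_j\bar b_j\big]+o(1),
$$
locally uniformly in $\beta$. If $p\cdot\bar a\to0$, the second term tends to zero by Lemma 3. If $\bar x_j$ is replaced by $x_{0,j}$, that term is absent. Solving this differential equation in $\beta$ gives the factorized limit $e^{-\beta^2\varsigma^2/2}E\psi$. ∎

Let $(X_0,X,X',Z,Z',W)$ be the limit in law, as $M\to\infty$ and then $t\to0$, of
$$
\Big(x_{0,j},\ \bar x_j,\ \bar x_j',\ \frac{h_j(\bar a)}{(1-d)\tau},\ \frac{h_j(\bar a')}{(1-d)\tau},\ h_j(u)\Big).
$$
The law of $(X_0,X,Z,W)$ does not depend on $\rho$, and $X$ is also the limit in law of $\hat x_j$. The squares of the fields $h_j$ are uniformly integrable. Expectations of their products with Lipschitz functions of $\bar x_j$ therefore pass to the limit.

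**Proposition 1.** *The variable $Z$ is standard Gaussian and independent of $X_0$, and*
$$
P(X\ne0)\le\alpha\delta,\qquad E[ZX]=\alpha\tau d,\qquad E(X-X_0)^2\le\alpha(\tau^2-S). \tag{10}
$$
*For every $\varphi$ with a bounded continuous derivative,*
$$
\big(E[Z\varphi(X)]\big)^2\le\alpha\tau^2\,E\big[\varphi'(X)^2\,;\,X\neq0\big]. \tag{11}
$$

*Proof.* The first assertion follows from Lemma 4 and (8). The two inequalities in (10) follow from lower semicontinuity under convergence in law. By (5) and (7),
$$
E[h_j(\bar a)\bar x_j]=\frac MN\,E[\bar a\cdot k]\to\frac{\alpha dT}{1-d},
$$
which gives the equality in (10).

The pairs $(X,Z)$ and $(X',Z')$ are exchangeable. Apply Lemma 4 to $p=\bar a'-c_t\bar a$, where $c_t=\lim\bar a\cdot\bar a'/|\bar a|^2$ tends to $c$ as $t\to0$. This shows that
$$
Z'=cZ+\sqrt{1-c^2}\,\zeta ,
$$
with $\zeta$ standard Gaussian and independent of $X$. Consequently,
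$$
E\big[(\varphi(X')-\varphi(X))(Z'-Z)\big]=2(1-c)\,E[Z\varphi(X)]. \tag{12}
$$
Equation (9) gives $E(X'-X)^2\le2\alpha\tau^2(1-c)$.

Write $\varphi(X')-\varphi(X)=(X'-X)\Phi$, where $\Phi$ is the average of $\varphi'$ between $X$ and $X'$. As $\rho\to1$, the bounded variable $\Phi-\varphi'(X)$ tends to zero in probability. The variable $(Z'-Z)/\sqrt{2(1-c)}-\zeta$ tends to zero in $L^4$. Hence,
$$
E[\Phi^2(Z'-Z)^2]=2(1-c)\big(E\varphi'(X)^2+o(1)\big).
$$
The Cauchy–Schwarz inequality in (12) now gives (11) without the restriction $X\ne0$. To insert this restriction, replace $\varphi'(x)$ by $\varphi'(x)\min(1,n|x|)$ and let $n\to\infty$. ∎

*Proof of Theorem 1.* Taking $\varphi(x)=x$ in (11) and using (10) gives $(\alpha\tau d)^2\le\alpha\tau^2\cdot\alpha\delta$. The remaining assertions are (8) and Lemma 2. ∎

## 5. Optimization over stable regularizations

Inequality (11) plays the role of the AT condition when no scalar map is available. Other choices of $\varphi$ bound the prediction error. In Sections 5 and 6, we assume
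$$
x_*=0,\qquad 0<\delta<\min(1,1/\alpha). \tag{13}
$$

### 5.1. Thresholding rules

Define $\theta>0$ by $P(|Z|>\theta)=\alpha\delta$. For $\nu>0$, let
$$
H_\nu(z)=\int_0^\infty t^{\nu-1}e^{-t^2/2-tz}\,dt,\qquad
f_\nu(z)=
\begin{cases}
z-{\rm sgn}(z)\,\theta\,\dfrac{H_\nu(|z|)}{H_\nu(\theta)}&(|z|>\theta)\\[2mm]
0&(|z|\le\theta).
\end{cases}
$$
Let $f_0$ be soft thresholding at $\theta$. We set
$$
J_\nu=Ef_\nu'(Z)^2,\qquad c_\nu=\sqrt{\alpha/J_\nu},\qquad
d_\nu=\frac{Ef_\nu'(Z)}{\sqrt{\alpha J_\nu}},\qquad v_\nu=\frac{Ef_\nu(Z)^2}{J_\nu}.
$$
The map $c_\nu f_\nu$ satisfies the AT condition in (1) with equality.

**Lemma 5.** *For $\nu>0$ and $|z|>\theta$,*
$$
\nu f_\nu-f_\nu''+zf_\nu'=(1+\nu)z,\qquad 1<f_\nu'<1+\nu . \tag{14}
$$
*The functions $d_\nu$ and $v_\nu$ are continuous on $[0,\infty)$ and tend to zero as $\nu\to\infty$. Moreover, $v_\nu<1$, $d_0=\sqrt\delta$, and the range of $d_\nu$ is $(0,\sqrt\delta\,]$.*

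*Proof.* Integration by parts gives $H_\nu''-zH_\nu'=\nu H_\nu$, which implies the differential equation. Since $H_\nu'<0<H_\nu''$, we have
$$
0<-\theta H_\nu'(z)\le-\theta H_\nu'(\theta)<\nu H_\nu(\theta)\qquad(z\ge\theta).
$$
This proves the bounds in (14), and continuity follows by dominated convergence.

As $\nu\to\infty$, the probability density proportional to $t^{\nu-1}e^{-t^2/2-t\theta}$ escapes to infinity. Thus $f_\nu$ converges pointwise to hard thresholding. The limit has a jump, so $J_\nu\to\infty$. Both $Ef_\nu'=E[Zf_\nu]$ and $Ef_\nu^2$ are at most $1$, whence $d_\nu,v_\nu\to0$.

The Gaussian Poincaré inequality gives $v_\nu<1$, because $f_\nu$ is odd and non-linear. The Cauchy–Schwarz inequality gives $d_\nu\le\sqrt\delta$, with equality at $\nu=0$. ∎

### 5.2. Lower bound on the prediction error

For $v<1$, define
$$
\Theta(d,v)=\frac{S+s^2(\alpha^{-1}-2d+v)}{1-v}.
$$

**Theorem 2.** *Assume (13). If a stable regularization has sparsity $\delta$ and ${\rm df}=d_\nu$, then*
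$$
{\rm err}_{\rm out}\ge\Theta(d_\nu,v_\nu).
$$
*If ${\rm df}=0$, then ${\rm err}_{\rm out}\ge\Theta(0,0)$.*

By Theorem 1 and Lemma 5, these cases cover all possible values of the GDF.

*Proof.* We first absorb the signal into the Gaussian field. Given $A$, the centred Gaussian vector $\sigma x_0-s^2A^{\rm T}w$ is uncorrelated with $y$, and is therefore independent of $\hat x$. Since $(A^{\rm T}w)_j=h_j(u)$, every Lipschitz $\varphi$ satisfies
$$
\sigma E[X_0\varphi(X)]=s^2E[W\varphi(X)].
$$
Apply Lemma 4 to $p=u-(\lim u\cdot\bar a/|\bar a|^2)\,\bar a$. By (3) and (8), the centred variable $W-\sigma Z/\tau$ is independent of $X$. Hence,
$$
E[X_0\varphi(X)]=\frac{s^2}{\tau}E[Z\varphi(X)],\qquad\text{and in particular}\quad E[X_0X]=\alpha s^2d. \tag{15}
$$

Put $\lambda^2=s^2+\tau^2$ and $v=EX^2/(\alpha\lambda^2)$. Equations (10) and (15) give
$$
\tau^2\ge S+s^2(\alpha^{-1}-2d)+(s^2+\tau^2)v .
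$$
This settles the case $d=0$. It remains to show that $d\ge d_\nu$ implies $v\ge v_\nu$. By continuity, it suffices to consider $\nu>0$.

Let $U=(X_0+\tau Z)/\lambda$, which is standard Gaussian, and let $Y=X/(\lambda c_\nu)$. Equations (10), (11) and (15) give
$$
P(Y=0)\ge1-\alpha\delta,\qquad E[UY]=\frac{\alpha d}{c_\nu}\ge E[Uf_\nu(U)], \tag{16}
$$
$$
2E[U\varphi(Y)]\le2\sqrt{J_\nu\,E[\varphi'(Y)^2;Y\ne0]}\le J_\nu+E[\varphi'(Y)^2;Y\neq0]. \tag{17}
$$

Choose the odd function $\varphi$ with $\varphi'(f_\nu(z))=f_\nu'(z)$ for $|z|>\theta$. Its derivative is bounded and extends continuously to zero. Define
$$
\Lambda(U,x)=\nu x^2-2U\{(1+\nu)x-\varphi(x)\}-\varphi'(x)^2 .
$$
At $x=f_\nu(z)\neq0$, equation (14) gives
$$
\partial_x\Lambda(U,x)=2(z-U)\{1+\nu-f_\nu'(z)\}.
$$
The last factor is positive and $\Lambda$ is continuous. Therefore, $\Lambda(U,\cdot)$ is minimized at $f_\nu(U)$.

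On the other hand, (16) and (17) imply
$$
E\Lambda(U,Y)\le\nu EY^2-2(1+\nu)E[Uf_\nu(U)]+J_\nu-\varphi'(0)^2(1-\alpha\delta).
$$
Equality holds when $Y$ is replaced by $f_\nu(U)$, because $E[U\varphi(f_\nu(U))]=J_\nu$. Since $E\Lambda(U,Y)\ge E\Lambda(U,f_\nu(U))$, we conclude that $EY^2\ge Ef_\nu(U)^2$. This is $v\ge v_\nu$. ∎

## 6. Regularizations that approach the bounds

Fix $\nu\ge0$ and $0<\kappa<1$. In this section, we define
$$
d=\kappa d_\nu,\qquad v=\kappa^2v_\nu,\qquad \tau^2=\Theta(d,v),\qquad \lambda^2=s^2+\tau^2,\qquad \hat Q=1-d .
$$
Here $\tau^2>0$, because $\alpha^{-1}-2d+v=\alpha^{-1}E(Z-\kappa c_\nu f_\nu(Z))^2$.

Let $\eta(z)=\lambda\kappa c_\nu f_\nu(z/\lambda)$. Let $\phi$ be the even convex function with $\phi(0)=0$ and $\phi'=\eta^{-1}$ on $(0,\infty)$. The regularization is
$$
r(x)=
\begin{cases}
\hat Q\sum_j\phi(x_j)&(\|x\|^2=\lambda^2v,\ \ |x|_0\le\delta M)\\
\infty&(\text{otherwise}).
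\end{cases} \tag{18}
$$
For $\nu=0$, the quadratic part of the sum is constant, so (18) is an $\ell_1$ penalty on the sparse vectors of a sphere.

**Theorem 3.** *Assume (13). The regularization (18) is stable, has sparsity $\delta$, and satisfies*
$$
{\rm df}=\kappa d_\nu,\qquad {\rm err}_{\rm out}=\Theta(\kappa d_\nu,\kappa^2v_\nu).
$$

We construct a stable approximate minimizer, and then show that every global minimizer is close to it. Below, $o(1)$ refers to convergence in probability as $M\to\infty$, uniformly over feasible $x$, with the number of iterations fixed.

### 6.1. Scalar recursion

Integration by parts and the definition of $\tau$ give
$$
\alpha^{-1}E\eta'(\lambda Z)=d,\qquad \alpha^{-1}E\eta(\lambda Z)^2=\lambda^2v,\qquad
\tau^2=S+\lambda^2v-2s^2d+s^2/\alpha . \tag{19}
$$
If $U,U'$ are centred and jointly Gaussian, each with variance $\lambda^2$, then
$$
\alpha^{-1}E\big(\eta(U)-\eta(U')\big)^2\le\kappa^2E(U-U')^2 . \tag{20}
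$$
This follows from the Hermite expansion, the inequality $1-c^n\le n(1-c)$ for $|c|\le1$, and $\alpha^{-1}E\eta'(\lambda Z)^2=\kappa^2$.

Take independent $X_0\sim\mathcal N(0,s^2)$ and $Z_0,Z_1,\ldots\sim\mathcal N(0,1)$, and use the inner product $\alpha^{-1}E[XX']$. Starting from $\gamma^0=(\tau,0,\ldots)$, define
$$
X^i=\eta\Big(X_0+\sum_{l<i}\gamma_l^{i-1}Z_l\Big),\qquad
\gamma^i=(\sqrt S,\gamma_1^i,\ldots,\gamma_i^i,0,\ldots).
$$
Here, $\gamma_1^i,\ldots,\gamma_i^i$ are the coordinates of $X^i-X_0$ in the Gram–Schmidt basis of $X^1-X_0,\ldots,X^i-X_0$.

By (19) and induction, $|\gamma^i|=\tau$. Also $\gamma_i^i>0$, because $X^i$ depends on $Z_{i-1}$ whereas its predecessors do not. Put $\varepsilon_n=|\gamma^{n+1}-\gamma^n|$. For $n\ge1$, this is the distance between $X^{n+1}$ and $X^n$, so (20) gives $\varepsilon_n\le\kappa\varepsilon_{n-1}$. Thus $\varepsilon_n\to0$.

### 6.2. An approximate minimizer

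Set $p_0=y_0/|y_0|$ and $\tilde z_0=G^{\rm T}p_0$. For $i=1,\ldots,n$, perform the following steps.

1. Put $x^i=\eta(x_0+\sum_{l<i}\gamma_l^{i-1}\tilde z_l)$, componentwise.
2. Orthonormalize $x^i-x_0$ against $q_1,\ldots,q_{i-1}$ to obtain $q_i$.
3. Orthonormalize $-Gq_i$ against $p_0,\ldots,p_{i-1}$ to obtain $p_i$, and denote the normalizing length by $\ell_i$.
4. Put $\tilde z_i=\Pi_i'G^{\rm T}p_i$.

Here, $\Pi_i$ and $\Pi_i'$ project onto the orthogonal complements of $\{p_0,\ldots,p_i\}$ and $\{q_1,\ldots,q_i\}$, respectively.

Each direction is chosen before the corresponding part of $G$ is revealed. By induction, $\ell_i^2$ is $\chi^2_{M-i}$, and $\tilde z_i$ and $\Pi_iG\Pi_i'$ are conditionally standard Gaussian on their subspaces. Adding independent Gaussian components in the $i$ missing directions gives independent standard Gaussian vectors $z_i$, independent of $x_0$, with $\|z_i-\tilde z_i\|=o(1)$. By the law of large numbers, the joint empirical law of $(x_0,z_l,x^i)$ converges, with second moments, to that of $(X_0,Z_l,X^i)$.

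For any $x$, put $e=x-x_0$ and
$$
\gamma(x)=\Big(\sqrt S,\ \frac{q_1\cdot e}{\sqrt M},\ldots,\frac{q_n\cdot e}{\sqrt M},\ \|\Pi_n'e\|\Big).
$$
Then $|\gamma(x)|^2=S+\|e\|^2$, $|\gamma(x)-\gamma(x')|\le\|x-x'\|$, and $\gamma(x^n)\to\gamma^n$. Resolving the residual along $p_0,\ldots,p_n$ gives, uniformly for bounded $\|x\|$,
$$
\|y-Ax\|^2=\sum_{i=0}^n\big(\gamma_i(x)-\langle z_i,e\rangle\big)^2+\frac{|\Pi_nG\Pi_n'e|^2}{M^2}+o(1). \tag{21}
$$

At $x=x^n$, the matrix term vanishes and $\langle z_i,e\rangle\to d\gamma_i^{n-1}$. Thus $\|y-Ax^n\|^2\to|\gamma^n-d\gamma^{n-1}|^2$, which tends to $\hat Q^2\tau^2$ as $n\to\infty$.

Let $\phi^*$ be the convex conjugate of $\phi$, so that $\phi(\eta(z))=z\eta(z)-\phi^*(z)$. Define
$$
L_*=\tfrac12\hat Q^2\tau^2+\hat Qd\lambda^2-\hat Q\alpha^{-1}E\phi^*(\lambda Z).
$$
Deleting $o(M)$ entries of $\eta(x_0+\sum_l\gamma_l^{n-1}z_l)$ and rescaling gives a feasible point at distance $o(1)$ from $x^n$. Since $\phi'$ has linear growth, we obtain
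$$
\min_x\mathcal L(x)/M\le L_*+C\varepsilon_{n-1}+o(1), \tag{22}
$$
with $C$ independent of $n$.

### 6.3. Location of the global minimizers

We use Gordon's inequality in the following form. Let $K$ be compact, let $V$ and $\psi$ be continuous on $K$, and let $\tilde G,g,z$ have independent standard Gaussian entries. For every real $L$,
$$
P\Big(\min_K\{|\tilde GV|+\psi\}<L\Big)\le2P\Big(\min_K\{|g||V|-z\cdot V+\psi\}\le L\Big). \tag{23}
$$
This follows by applying [23, Lemma 3.1], or [24, Theorem II.1(i)], to finite subsets of $K$.

For feasible $x$, write $\gamma=\gamma(x)$ and $\vartheta=\lambda/\sqrt{s^2+|\gamma|^2}$. With probability tending to one, $\vartheta$ lies in a compact subset of $(0,\infty)$ that does not depend on $x$ or $n$. Bound the $n+2$ squares $R_i^2$ in (21) by
$$
\tfrac12R_i^2\ge\hat Q\vartheta\gamma_iR_i-\tfrac12\hat Q^2\vartheta^2\gamma_i^2 .
$$
Condition on the iteration, and apply (23) with $V=\hat Q\vartheta\gamma_{n+1}\Pi_n'e/M$. It follows that a high-probability lower bound for $\mathcal L/M$, on a compact feasible set determined by the iteration, is supplied up to $o(1)$ by one for
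$$
\mathcal A(x)=\hat Q\vartheta\big(|\gamma|^2-\langle\Gamma,e\rangle\big)-\tfrac12\hat Q^2\vartheta^2|\gamma|^2+\frac{\hat Q}{M}\sum_j\phi(x_j),
\qquad \Gamma=\sum_{i=0}^{n+1}\gamma_iz_i .
$$
Here, $z_{n+1}$ is a new standard Gaussian vector.

Put $U=\vartheta(x_0+\Gamma)$. For fixed $\gamma$, its entries have variance $\lambda^2$, and the law of large numbers holds uniformly over bounded sets of $\gamma$. We have $\langle\Gamma,x_0\rangle=o(1)$. The spherical constraint and (19) give
$$
2\langle x,x_0\rangle=\tau^2+2s^2d-|\gamma|^2+o(1).
$$
If $B$ is the Lipschitz constant of $\eta$, then $\phi$ is $1/B$-strongly convex, so
$$
\phi(x_j)-U_jx_j\ge-\phi^*(U_j)+\frac{(x_j-\eta(U_j))^2}{2B}.
$$
Substituting these relations and $|\gamma|^2=\lambda^2/\vartheta^2-s^2$ into $\mathcal A$ gives
$$
\mathcal A(x)\ge L_*+\Big(\frac{\hat Q\lambda^2}{2\vartheta}+\frac{\hat Q^2s^2}{2}\Big)(\vartheta-1)^2+\frac{\hat Q}{2B}\|x-\eta(U)\|^2-o(1). \tag{24}
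$$

Let $U^n=x_0+\sum_i\gamma_i^nz_i$. Then $\|\eta(U^n)-x^n\|=\varepsilon_n+o(1)$. By (20) and the uniform law of large numbers,
$$
\|\eta(U)-\eta(U^n)\|\le\kappa\,|\vartheta(s,\gamma)-(s,\gamma^n)|+o(1)\le\kappa\|x-x^n\|+C|\vartheta-1|+o(1).
$$
The triangle inequality therefore gives
$$
(1-\kappa)\|x-x^n\|\le\|x-\eta(U)\|+C|\vartheta-1|+\varepsilon_n+o(1).
$$
Combining this with (24), we find a constant $C'>0$, independent of $n$, such that
$$
\mathcal A(x)\ge L_*+C'\big((1-\kappa)\|x-x^n\|-\varepsilon_n\big)_+^2-o(1).
$$
For any $\varepsilon>0$ and all sufficiently large $n$, this bound exceeds (22) on the feasible points with $\|x-x^n\|\ge\varepsilon$. Hence,
$$
P(\|\hat x-x^n\|\ge\varepsilon)\to0. \tag{25}
$$

*Proof of Theorem 3.* With probability tending to one, $\|A\|_{\rm op}$, $\|x_0\|$ and $\|y_0\|$ are bounded, and all normalizing lengths in the iteration exceed a positive multiple of $\sqrt M$. For two data sets with these properties, induction gives
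$$
\|x^n-x'^n\|\le C_n\big(\|A-A'\|_{\rm op}+\|y_0-y_0'\|+\|x_0-x_0'\|\big).
$$
Together with (25), this proves stability.

When $\|\hat x-x^n\|<\varepsilon$, at most $\varepsilon M$ indices satisfy both $\hat x_j=0$ and $|x_j^n|>\sqrt\varepsilon$. For every $n$, the empirical law of $x^n$ tends to that of $\eta(\lambda Z)$. The limiting sparsity is therefore at least $\delta$, and the constraint in (18) gives equality.

Finally, (25) and Section 6.2 give ${\rm err}_{\rm out}=\tau^2$ and ${\rm err}_{\rm train}=(1-d)^2\tau^2$. Theorem 1 then identifies ${\rm df}=d$. ∎

## 7. Sparsity dependence of GDF and prediction error

Letting $\kappa\to1$ in Theorem 3, and using Theorems 1 and 2 with (2), answers the question posed in Section 1.

**Corollary.** *Assume (13). Over all stable regularizations with sparsity $\delta$,*
$$
\sup{\rm df}=\sqrt\delta,\qquad
\inf{\rm err}_{\rm out}=\inf_{\nu\ge0}\Theta(d_\nu,v_\nu),
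$$
$$
\inf{\rm err}_{\rm pre}=\inf_{\nu\ge0}\big\{(1-d_\nu)^2\,\Theta(d_\nu,v_\nu)+2\sigma^2d_\nu\big\}.
$$
*Every value of the GDF in $(0,\sqrt\delta)$ is attained.*

In the setting of [4], $\Theta(d,v)=(m^2+\sigma^2)/(1-v)$. The comparison of all stable regularizations at a given $\delta$ is thus reduced to a minimization over one parameter.

The bound on the GDF does not depend on $\alpha$. Theorem 1 also implies ${\rm err}_{\rm train}\ge S(1-\sqrt\delta)^2$, however large the ratio of predictors to samples may be. For comparison, the RS curve for $\ell_0$ in [4] reaches ${\rm df}=1$ at $\delta=0.248$ when $\alpha=0.5$. No stable regularization exceeds $0.498$ at that sparsity.

The optimal maps $c_\nu f_\nu$ are steepest at the threshold, where their slope is at least $\delta^{-1/2}>1$. In the normalization (1), the maps for $\ell_1$, the elastic net and SCAD have slope at most $1$ there, so none of them has the optimal form. SCAD places its steep part at intermediate amplitudes, whereas the optimal rule places it where a coefficient first becomes non-zero.

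## 8. Summary and Conclusion

We have studied all stable regularizations for regression with i.i.d. Gaussian predictors, in the large-system-size limit with $\delta<1$ and estimates of bounded mean square. The main tool is inequality (11), a form of the AT condition that follows from stability and the gradient structure of the minimization problem.

- The GDF is at most $\sqrt\delta$, and the training error equals $(1-{\rm df})^2$ times the prediction error at new predictors. A GDF above $\sqrt\delta$ therefore implies that the estimate is unstable.
- For vanishing or i.i.d. centred Gaussian coefficients, the infimum of the prediction error at a given sparsity is determined by the rules $f_\nu$.
- For these coefficients, both bounds are approached by the regularizations (18).

Our construction approaches the boundary from inside the stable region, and we have not determined whether stability persists at $\kappa=1$. It also remains open whether the constraints in (18) can be removed in favour of a purely separable penalty. Correlated predictors would require an extension of Lemma 4, and other distributions of the coefficients would lead to a different variational problem in Section 5.
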